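# Facets from Graph Searches for the $s$-Club Interdiction Problem

Claude

*Autonomous unpublished manuscript*

The $s$-club interdiction problem asks for a vertex set whose deletion minimizes a deletion penalty plus the order of the largest remaining induced subgraph of diameter at most $s$. Daemi, Borrero, and Balasundaram found a facet of a face of the associated polyhedron for each critical hereditary $s$-club. They found facets of the whole polyhedron for maximal cliques and for restricted stars and edge stars. We replace criticality by a necessary and sufficient condition that can be tested in polynomial time. This yields a facet for every vertex ($s\ge2$) and every edge ($s\ge3$) of every graph. We then place their three families inside one family with explicit coefficients, indexed by hereditary rooted forests. Our facet criterion for this family is always sufficient. It is also necessary for *extendable* forests, which include those of height at most $(s-2)/2$. Without extendability, recognizing these facets is $\Sigma_2^p$-complete already for $s=3$. If an $s$-club has a *central* clique and no induced path with $s+1$ edges, then every nontrivial facet supported on the club and tight at it comes from a graph search. We also correct an error in the formulation based on critical clubs.

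*Key words:* network interdiction, clubs, facets, graph search

## 1. Motivation

Groups of small diameter pass information quickly, and a defender may wish to break them up by removing few members. Consider a group of accounts in which a few organizers reach their followers through intermediaries. Suspending a follower costs the group one member. Suspending an intermediary may cost it a whole branch. A strong linear model should charge each suspension for the damage it can do.

Daemi et al. (2022) introduced such a model and began the study of its polyhedron. Their general facet theorem assumes that the club cannot be enlarged by one vertex, and it fixes the organizers and intermediaries as undeleted. They release these vertices only for certain stars and edge stars. This article determines exactly when the conclusion of their theorem holds, and constructs facets of the whole polyhedron from hierarchies with many levels.

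### 1.1. Background and Notations

Let $G=(V,E)$ be a simple graph with $V\neq\emptyset$, and let $s$ be a positive integer. We write $N(v)$ and $N[v]$ for open and closed neighborhoods, and $x(A)$ for $\sum_{v\in A}x_v$.

A set $S$ is an *$s$-club* if $G[S]$ has diameter at most $s$. The empty set counts as an $s$-club. Let $f(Y)$ be the largest size of an $s$-club contained in $Y$. The function $f$ is nondecreasing, and $f(Y)$ is the maximum of its values on the components of $G[Y]$. For every fixed $s$, deciding whether $f(V)>k$ is NP-complete (Bourjolly et al. 2002, Balasundaram et al. 2005).

**Definition 1 (cf. Daemi et al. (2022)).** A pair $(S,H)$ with $H\subseteq S\subseteq V$ is *hereditary* if every $U$ with $S\setminus H\subseteq U\subseteq S$ is an $s$-club. An $s$-club $S$ is *critical* if $S\cup\{\ell\}$ is not an $s$-club for any $\ell\notin S$.

### 1.2. Problem Statement

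Given a penalty $\alpha>0$, the problem is to compute
$$z_{s,\alpha}(G)=\min_{T\subseteq V}\{f(V\setminus T)+\alpha|T|\}.\tag{1}$$
With $T^x=\{v: x_v=1\}$, this is the minimum of $\theta+\alpha x(V)$ over the full-dimensional polyhedron
$$\mathcal P=\operatorname{conv}\{(\theta,x)\in\mathbb R\times\{0,1\}^V:\ \theta\ge f(V\setminus T^x)\}.\tag{2}$$
For $D\subseteq V$, let $\mathcal P^D$ be the face on which $x_v=0$ for all $v\in D$. A facet is *nontrivial* if its inequality involves $\theta$.

### 1.3. Our Contributions

(a) We turn Theorem 1 of Daemi et al. (2022) into an equivalence and describe all liftings of its facet. We thereby remove both the criticality and the independence hypotheses from their star and edge-star theorems (Theorem 1, Corollary 1).

(b) We give a facet criterion for inequalities defined by hereditary forests. It is always sufficient, and it is necessary for extendable forests (Theorem 2). Their Theorems 2–4 are special cases. For $s=3$, no criterion in coNP covers all hereditary forests unless the polynomial hierarchy collapses (Theorem 3).

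(c) For an $s$-club with a central clique and no induced path with $s+1$ edges, we show that search forests account for all nontrivial facets supported on the club and tight at it (Theorem 4).

(d) Forest inequalities have integrality gap at most $\lfloor s/2\rfloor+2$ on graphs of girth at least $2s+2$, and on chordal graphs when $s$ is odd. For $s\ge4$, the earlier inequalities have unbounded gap on the first class (Theorem 5).

Section 2 repairs the earlier formulation. Sections 3 and 4 present the facets, and Section 5 compares the relaxations. Proofs are collected in Appendix A.

## 2. A Corrected Formulation

Every hereditary pair gives the valid inequality
$$\theta\ge |S|-x(H)-|S|\,x(S\setminus H).\tag{3}$$
Proposition 1 of Daemi et al. (2022) asserts that it suffices to impose (3) for critical $S$ and maximal $H$. This is false. In a star with center $v$ and four leaves, the only critical $s$-club for $s\ge2$ is $V$. Its constraint permits $\theta=0$ when only $v$ is deleted. For $\alpha=1$ this gives objective value 1, whereas $z_{s,1}=2$.

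Their algorithm separates over all clubs of the interdicted graph and is unaffected. Their facet proofs use the membership condition in (2), so we read those theorems as statements about $\mathcal P$. The notion that should replace criticality is the following.

**Definition 2.** A hereditary pair $(S,H)$ is *saturated* if $(S\cup\{\ell\},H\cup\{\ell\})$ is not hereditary for any $\ell\notin S$. It is *prime* if, in addition, $(S,H')$ is not hereditary for any $H'\supsetneq H$.

Prime pairs are the prime implicants of the Boolean function "is an $s$-club." A pair is hereditary exactly when $(S\setminus H)\cup J$ is an $s$-club for all $J\subseteq H$ with $|J|\le2$. Both properties in Definition 2 can therefore be tested in polynomial time.

**Proposition 1.** *Let $x$ be binary and $\theta\ge0$. Then $\theta\ge f(V\setminus T^x)$ if and only if (3) holds for all prime pairs. None of these constraints is redundant in the LP relaxation.*

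## 3. Facial Structure from Hereditary $s$-Clubs

For a hereditary pair $(S,H)$, put $D=S\setminus H$ and
$$\rho(T)=|S|-\min_{J\subseteq H}\{f(S\setminus(T\cup J))+|J|\},\qquad T\subseteq D.$$

**Theorem 1.** *Let $(S,H)$ be hereditary.*

*(a) The inequality*
$$\theta\ge|S|-x(H)\tag{4}$$
*defines a facet of $\mathcal P^D$ if and only if $(S,H)$ is saturated.*

*(b) If $(S,H)$ is saturated, then*
$$\theta\ge|S|-x(H)-\sum_{v\in D}\beta_vx_v\tag{5}$$
*defines a facet of $\mathcal P$ if and only if $\beta$ is a vertex of $\{\beta\in\mathbb R^D:\beta(T)\ge\rho(T)\ \forall T\subseteq D\}$.*

Criticality implies saturation, so part (a) contains Theorem 1 of Daemi et al. (2022). Part (b) applies the simultaneous lifting idea of Zemel (1978).

Saturation is much weaker than criticality. For $s\ge3$, the set $N[v]$ is critical only if it is a whole component. In contrast, $(N[v],N(v))$ is saturated for every $s\ge2$, because $\{v,\ell\}$ is disconnected when $\ell\notin N[v]$. The same reasoning applies when $D$ is an edge. Listing the vertices in Theorem 1(b) for $|D|\le2$ gives the next result.

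**Corollary 1.** *(a) For $s\ge2$ and every vertex $v$, the following inequality defines a facet of $\mathcal P$:*
$$\theta\ge|N[v]|-x(N(v))-\big(|N[v]|-z_{s,1}(G[N(v)])\big)x_v.\tag{6}$$

*(b) For $s\ge3$ and every edge $\{u,v\}$, let $S=N(u)\cup N(v)$ and $D=\{u,v\}$. Then (5) defines a facet of $\mathcal P$ for*
$$\beta_u=\rho(\{u\}),\qquad \beta_v=\max\{\rho(\{v\}),\ \rho(D)-\rho(\{u\})\}.$$

When $H$ is nonempty and independent, these are the inequalities in Theorems 3 and 4 of Daemi et al. (2022). In general the coefficient in (6) is NP-hard to compute (Theorem 3), so we turn to facets with explicit coefficients.

## 4. Exploiting Heredity Along Forests

### 4.1. Forest Inequalities

Let $F$ be a rooted forest in $G$, not necessarily induced, with vertex set $S\ne\emptyset$ and root set $K$. Write $p(w)$ for the parent of a non-root $w$, and $P_u$ for the vertex set of the path from $u$ to its root. Let $\sigma_v$ be the number of descendants of $v$, including $v$. The *height* of $F$ is $\max_u|P_u|-1$. A set $R\subseteq S$ is *rooted* if $P_u\subseteq R$ for all $u\in R$.

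**Definition 3.** The forest $F$ is *hereditary* if every rooted set is an $s$-club. Its *forest inequality* is
$$\theta\ \ge\ |S|-\sum_{v\in S}\sigma_vx_v\ =\ \sum_{u\in S}\big(1-x(P_u)\big).\tag{7}$$

The roots of a hereditary forest form a clique. Conversely, if $K$ is a clique, then $F$ is hereditary when its height is at most $(s-1)/2$, or when $G[S]$ has no induced path with $s+1$ edges.

The idea behind the validity of (7) is known. Furini et al. (2022) use tree-based cuts to bound component sizes in a vertex separator problem. Chen et al. (2020) use a union bound along paths in robust influence maximization. Our concern is when (7) defines a facet of $\mathcal P$.

### 4.2. A Facet Criterion

**Definition 4.** The forest $F$ is a *search forest* if $S$ has an ordering in which $p(w)$ is the first vertex of $N[w]\cap S$, for every non-root $w$.

This is a version with several roots of the first-in trees of graph searches (Beisegel et al. 2018). Breadth-first search from $K$ gives an example.

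Define a digraph $\Gamma$ on $S$ with an arc $u\to p(w)$ for each non-root $w$ and each $u\in (N[w]\cap S)\setminus\{p(w)\}$. Then $F$ is a search forest exactly when $\Gamma$ is acyclic. For rooted $R$, let $C(R)$ be the set of non-roots whose parents are not in $R$. Allowing directed paths of length zero, define the following sets.

- For $v\in S$, let $R_v$ be the set of vertices with no path in $\Gamma$ to $v$, and let $C_v=C(R_v)$.
- For $\ell\notin S$, let $R_\ell$ be the set of vertices with no path in $\Gamma$ to $N(\ell)\cap S$, and let $C_\ell=C(R_\ell)\cup\{\ell\}$.

**Definition 5.** A hereditary forest is *extendable* if $R\cup\{w\}$ is an $s$-club whenever $R$ is rooted, $w\in V$ has a neighbor in $R$, and $w$ is adjacent to some vertex that has a child in $F$.

A hereditary forest is extendable in each of these cases:

- Its height $h$ is at most $(s-2)/2$, since distances in $G[R\cup\{w\}]$ are at most $2h+2$.
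- The graph $G$ has no induced path with $s+1$ edges, since every connected set is then an $s$-club.
- The forest has no edges, since the condition is then vacuous.
- We have $s\ge2$ and only one vertex $v$ has children. Then either $v\in R$ and $R\cup\{w\}\subseteq N[v]$, or $R$ is a clique.

**Theorem 2.** *Let $F$ be a hereditary forest. Inequality (7) is valid for $\mathcal P$, and it defines a facet if*

*(F1) $F$ is a search forest, and*

*(F2) $f(C_w)\le|R_w|$ for every $w\in K\cup(V\setminus S)$.*

*If $F$ is extendable, then (F1) and (F2) are also necessary.*

Condition (F2) holds if, for each such $w$, no component of $G[C_w]$ has more than $|R_w|$ vertices. When $G$ has no induced path with $s+1$ edges, this simpler test is equivalent to (F2), so the criterion is exact and takes polynomial time.

**Remark 1.** Theorems 2–4 of Daemi et al. (2022) arise from forests of height at most one.

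- *Cliques.* Take $S=K$. Then (F2) says that $K$ is a maximal clique. This inequality originates in Furini et al. (2019).
- *Stars with $N(v)$ nonempty and independent.* Take $v$ and one neighbor as roots, and make the other neighbors children of $v$.
- *Edge stars with $(N(u)\cup N(v))\setminus\{u,v\}$ independent.* Take as roots $u$, $v$, and one common neighbor if there is one. Attach each remaining vertex to $v$ if possible, and otherwise to $u$.

In the last two cases, each $C_w$ in (F2) is independent and each $R_w$ is nonempty. Criticality is not needed. The same check shows that, for $s\ge3$, the edge-star inequality defines a facet for every edge of a triangle-free graph.

The next result explains why Theorem 2 involves both $f$ and extendability.

**Theorem 3.** *Consider deciding whether (7) defines a facet, given $G$ and a hereditary forest.*

*(a) For every fixed $s\ge2$, the problem is coNP-complete for extendable forests. Computing the coefficient of $x_v$ in (6) is NP-hard.*

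*(b) For $s=3$, the problem without extendability is $\Sigma_2^p$-complete, even for height one and three roots.*

### 4.3. All Facets Through an $s$-Club

We say that a nontrivial facet is *supported on $S$ and tight at $S$* if it has the form
$$\theta\ge|S|-\sum_{v\in S}\beta_vx_v.\tag{8}$$

**Definition 6.** Let $K\subseteq S$ be a nonempty clique. Its *wings* are the vertex sets of the components left when the edges inside $K$ are removed from $G[S]$. The clique is *central* in $S$ if, for each wing $W$, every component of $G[W\setminus K]$ has at most $|S\setminus W|$ vertices.

**Theorem 4.** *Let $S$ be an $s$-club with a central clique $K$, and suppose $G[S]$ has no induced path with $s+1$ edges.*

*(a) Every facet of $\mathcal P$ of the form (8) is given by a search forest with vertex set $S$ and root set $K$.*

*(b) Every such search forest is hereditary and satisfies (F2) at its roots. In particular, if $S=V$, these forests give exactly the facets of the form (8).*

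A *block graph* is a graph whose blocks are cliques. Trees are examples.

**Corollary 2.** *Suppose an $s$-club $S$ with $|S|\ge2$ induces a block graph. Then the only possible facet of the form (8) is*
$$\theta\ge|S|-\sum_{v\in S}\big(|S|-f(S\setminus\{v\})\big)x_v.\tag{9}$$
*It is a facet if every vertex outside $S$ has at most one neighbor in $S$. In particular, if $G$ has girth at least $2s+2$, every $s$-club with at least two vertices yields exactly one facet of the form (8).*

## 5. Strength of the LP Relaxation

Both relaxations below minimize $\theta+\alpha x(V)$ over $\theta\ge0$ and $x\in[0,1]^V$. The *gap* is $z_{s,\alpha}(G)$ divided by the LP value.

**Theorem 5.** *(a) Suppose that $G$ has girth at least $2s+2$, or that $G$ is chordal and $s$ is odd. Then the inequalities (7) of all hereditary forests formulate (1) when $x$ is binary, and their LP relaxation has gap at most $\lfloor s/2\rfloor+2$.*

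*(b) Fix $s\ge4$. The relaxation consisting of all inequalities (3) and all clique, star, and edge-star facets has unbounded gap over graphs of girth at least $2s+2$ and penalties $\alpha>0$.*

## 6. Conclusions

Saturation determines when the hereditary inequality is a facet of its face, and it also repairs the formulation. Graph searches supply facets of the whole polyhedron whose coefficients count descendants. The criterion for these facets is exact for extendable forests, and the list is complete for the clubs in Theorem 4. We do not obtain a full linear description of $\mathcal P$, and we have not tested the inequalities computationally. Clubs without a central clique are a natural next case.

## Appendix A: Proofs of Technical Results

### A.1. Proof of Proposition 1

Identify a hereditary pair with the interval $[D,S]=\{U:D\subseteq U\subseteq S\}$, where $D=S\setminus H$. Prime pairs are exactly the inclusionwise maximal intervals consisting of $s$-clubs.

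If $x$ is binary and $x(D)\ge1$, the right-hand side of (3) is nonpositive. If $x(D)=0$, it is the size of the $s$-club $S\setminus T^x$. Thus (3) is valid. Conversely, let $U$ be a maximum $s$-club in $V\setminus T^x$, and take a maximal interval $[D,S]$ containing $U$. Then $x(D)=0$, and (3) gives $\theta\ge|S\setminus T^x|\ge|U|$.

For irredundancy, fix a prime pair. Let $x$ equal $0$ on $D$, $1/2$ on $H$, and $1$ outside $S$, and put $y=\mathbf 1-x$. The right-hand side for a prime interval $[D',S']$ is
$$y(S')-(|S'|-1)\,x(D')\le y(S).$$
Equality requires $S\subseteq S'$, and also $D'\subseteq D$ or $|S'|=1$. In the last case $D'=\emptyset$ by maximality. Equality therefore forces $[D,S]\subseteq[D',S']$, and so the intervals coincide. Taking $\theta$ slightly below $y(S)>0$ violates only the chosen constraint. □

### A.2. A Lemma on Tight Sets

Let $D\subseteq S$, and let $\theta\ge|S|-\sum_{v\in S}\beta_vx_v$ be valid for $\mathcal P^D$. Call $Y\supseteq D$ *tight* if $f(Y)=|S|-\beta(S\setminus Y)$.

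**Lemma 1.** *The inequality defines a facet of $\mathcal P^D$ if and only if*

*(i) the incidence vectors of $Y\setminus D$, over tight $Y\subseteq S$, affinely span $\mathbb R^{S\setminus D}$, and*

*(ii) for every $\ell\notin S$, some tight $Y$ has $Y\setminus S=\{\ell\}$.*

*Proof.* We have $\dim\mathcal P^D=|V\setminus D|+1$, and $\theta$ is an affine function of $x$ on the face. The face is thus a facet exactly when the vectors of $Y\setminus D$, over all tight $Y$, affinely span $\mathbb R^{V\setminus D}$.

By monotonicity and validity, a tight set remains tight when vertices outside $S$ are removed. This gives the necessity of (i) and (ii). Conversely, the tight sets $Y$ and $Y\setminus\{\ell\}$ from (ii) supply the unit direction of $\ell$, and (i) supplies the other directions. □

### A.3. Proof of Theorem 1

(a) Every $U$ with $D\subseteq U\subseteq S$ is an $s$-club and is tight for (4). Hence Lemma 1(i) holds. For $\ell\notin S$, the set $U\cup\{\ell\}$ is tight exactly when it is not an $s$-club. Such a $U$ exists exactly when $(S\cup\{\ell\},H\cup\{\ell\})$ is not hereditary. So Lemma 1(ii) is equivalent to saturation.

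(b) By monotonicity, it suffices to test validity of (5) on the sets $S\setminus(T\cup J)$ with $T\subseteq D$ and $J\subseteq H$. Thus (5) is valid exactly when $\beta(T)\ge\rho(T)$ for all $T\subseteq D$.

Assume validity and apply Lemma 1 to $\mathcal P$. The tight sets from part (a) establish (ii) and supply all unit directions of $H$. The sets $D\setminus Y$, over tight $Y\subseteq S$, are exactly the sets $T$ with $\beta(T)=\rho(T)$, and they include $\emptyset$. Hence (i) holds exactly when their incidence vectors span $\mathbb R^D$. This says that $\beta$ is a vertex. □

### A.4. Proof of Theorem 2

*Validity and tight sets.* Let $x$ be the incidence vector of $V\setminus Y$, and put $R=\{u\in S:P_u\subseteq Y\}$. This set is rooted, so
$$f(Y)\ge|R|\ge\sum_{u\in S}(1-x(P_u)).$$
This proves validity.

The second inequality is an equality exactly when no $P_u$ contains two deleted vertices. Since $C(R)$ consists of the vertices with a deleted proper ancestor, this means $Y\cap S=R\cup C(R)$. Conversely, if $Y\cap S=R\cup C(R)$ for a rooted $R$, then $R=\{u\in S:P_u\subseteq Y\}$. Therefore
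$$Y\text{ is tight}\iff Y\cap S=R\cup C(R)\text{ and }f(Y)=|R|\text{ for some rooted }R.\tag{10}$$

Call a rooted $R$ *good* if $f(R\cup C(R))=|R|$. The incidence vectors $r$ of $R$ and $y$ of $R\cup C(R)$ satisfy $y_v=r_v$ at roots and $y_w=r_w+1-r_{p(w)}$ elsewhere. This affine map is triangular and invertible. So Lemma 1(i) holds exactly when the good sets affinely span $\mathbb R^S$.

Call $R\subseteq S$ *closed* if no arc of $\Gamma$ leaves it. Equivalently, $R$ is rooted and no edge joins $R$ to $C(R)$. We use three facts that follow from the definitions:

- A closed $R$ is good exactly when $f(C(R))\le|R|$.
- If $R\subseteq R'$, then $C(R')\subseteq C(R)$.
- For $u\in S$, the set $R_u$ is the largest closed set avoiding $u$. For $\ell\notin S$, the set $R_\ell$ is the largest closed set avoiding $N(\ell)$.

*Sufficiency.* Let $u\in S$ have root $v$. Then $R_v$ avoids $u$, so $R_v\subseteq R_u$. By (F2),
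$$f(C_u)\le f(C_v)\le|R_v|\le|R_u|.$$
Thus every $R_u$ is good, and so is $S$. The set $S\setminus R_u$ consists of the vertices that can reach $u$ in $\Gamma$. By (F1), the incidence vectors of these sets form a unitriangular matrix in a topological order. This proves Lemma 1(i).

For $\ell\notin S$, no edge joins $R_\ell$ to $C_\ell$. By (F2) and (10), the set $R_\ell\cup C_\ell$ is tight. This proves Lemma 1(ii).

*Necessity.* Suppose $F$ is extendable and (7) defines a facet. Let $Y$ be tight, with $R$ as in (10). Each $w\in C(R)$ is adjacent to its parent. If it also had a neighbor in $R$, extendability would give $f(Y)>|R|$. Hence $R$ is closed.

Two vertices on a directed cycle of $\Gamma$ belong to the same closed sets. A cycle would therefore confine the good sets to a hyperplane. This proves (F1).

For a root $v$, some good $R$ avoids $v$. Then $R\subseteq R_v$, and
$$f(C_v)\le f(C(R))\le|R|\le|R_v|.$$

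Now let $\ell\notin S$. Take a tight $Y$ with $Y\setminus S=\{\ell\}$, and let $R$ be as in (10). If $\ell$ is adjacent to a vertex with a child, extendability shows that $R$ avoids $N(\ell)$. Hence $R\subseteq R_\ell$ and $C_\ell\subseteq Y$, which gives $f(C_\ell)\le|R|\le|R_\ell|$.

Otherwise all neighbors of $\ell$ in $S$ are childless, so they have no incoming arcs. Then $R_\ell=S\setminus N(\ell)$ and $C_\ell=\{\ell\}$, and (F2) can fail only if $S\subseteq N(\ell)$. In that case $F$ has no edges and $Y=R\cup\{\ell\}$ is a clique, contradicting $f(Y)=|R|$. □

### A.5. Proof of Theorem 3

Heredity and extendability can be checked in polynomial time, because it suffices to test rooted sets of the form $P_u\cup P_{u'}$.

(a) Condition (F1) is an acyclicity test, and a violation of (F2) is certified by an $s$-club. So the problem is in coNP.

For hardness, take a graph $G_0=(V_0,E_0)$ and $1\le k\le|V_0|$. Add a disjoint clique $Q$ of size $k$ and a vertex $v$ adjacent to all others. Let the roots be $Q\cup\{v\}$, and let $V_0$ be the children of $v$. This is an extendable hereditary search forest with $S=V$.

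We have $R_v=Q$, $C_v=V_0$, and $C_u=\emptyset$ for $u\in Q$. By Theorem 2, (7) defines a facet exactly when $f(V_0)\le k$. By Theorem 1(b), this happens exactly when the coefficient of $x_v$ in (6) is $|V_0|+1$. Both hardness claims follow.

(b) For membership in $\Sigma_2^p$, guess $|V|+1$ sets with affinely independent incidence vectors. Since (7) is valid, their tightness is a coNP condition.

We reduce from clique interdiction, which is $\Sigma_2^p$-complete (Rutenburg 1994; Grüne and Wulf 2025, Theorem 6). The input is a graph $G_0=(V_0,E_0)$ on $m$ vertices and integers $0\le q\le m$ and $1\le k\le m$. The question is whether some $B\subseteq V_0$ with $|B|\ge m-q$ contains no clique of size $k$.

Take a triangle of roots $a,b,c$, with the following children.

- The children of $b$ are $V_0$, carrying the edges $E_0$.
- The children of $c$ form a set $L$ of size $k-1$.
- The children of $a$ are a clique $Q$ of size $m-q+k+1$, a copy $u'$ of each $u\in V_0$ joined to $u$, and $m$ further vertices.

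Each child is adjacent to its parent, and there are no other edges. For $Z\subseteq V_0$, write $Z'$ for its set of copies. The forest is hereditary for $s=3$, and $S=V$.

The set $S$ is good, as is $S\setminus\{u\}$ for each childless $u$. The closed sets $S\setminus(L\cup\{c\})$ and $S\setminus(V_0\cup V_0'\cup\{b\})$ are also good. Indeed, each has at least $m$ vertices, and their sets $C(R)$ are $L$ and $V_0$. These good sets all contain $a$ and supply every unit direction except that of $a$. Hence (7) defines a facet exactly when some good set avoids $a$.

Suppose $R$ is good and $a\notin R$. Then $R\subseteq\{b,c\}\cup L\cup V_0$ and $Q\cup V_0'\subseteq C(R)$, so $|R|\ge|Q|$. This forces $b\in R$, and $B=R\cap V_0$ has at least $m-q$ vertices. If $Z\subseteq B$ were a clique of size $k$, then $(R\setminus L)\cup Z'$ would be a 3-club in $R\cup C(R)$ larger than $R$. So $B$ solves the instance.

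Conversely, let $B$ be a solution and put $R=\{b,c\}\cup L\cup B$. Then $|R|\ge|Q|$. The components of $G[R\cup C(R)]$ are $Q$, isolated vertices, and $R\cup B'$. In the last component, vertices of $B'$ are at distance four from $L$. Two vertices of $B'$ are within distance three only if their originals are adjacent. A 3-club meeting $B'$ therefore avoids $L$ and contains at most $k-1=|L|$ vertices of $B'$. Its size is at most $|R|$, so $R$ is good. □

### A.6. Proof of Theorem 4

Consider any search forest on $S$ with root set $K$. Its nonempty rooted sets are connected, so it is hereditary. For a non-root $w$, the set $N[w]\cap S$ lies in one wing. Arcs of $\Gamma$ therefore stay within wings, and $S\setminus W$ is closed for every wing $W$.

If $R$ is closed and contains $S\setminus W$, then $C(R)\subseteq W\setminus K$. Centrality gives
$$f(C(R))\le|S\setminus W|\le|R|.\tag{11}$$
For a root $v\in W$ we have $R_v\supseteq S\setminus W$, so (F2) holds at $v$. Part (b) now follows from Theorem 2 and part (a).

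To prove (a), we adapt the distance-threshold argument of Chen et al. (2020). Let (8) define a facet, and take $(\bar\theta,\bar x)$ in its relative interior. The facet projects bijectively onto a full-dimensional subset of the cube, so $\bar x>0$.

For $u\in S$, let $\delta(u)$ be the least $\bar x$-weight of a path in $G[S]$ from $K$ to $u$, counting all of its vertices. Order $S$ by nondecreasing $\delta$, and attach each non-root $w$ to its first neighbor. Then $\delta(p(w))=\delta(w)-\bar x_w<\delta(w)$. This gives a search forest with $\bar x(P_u)=\delta(u)$ for all $u$.

For closed $R$, put $\partial R=S\setminus(R\cup C(R))$. For a wing $W$, the set $R^W=R\cup(S\setminus W)$ is closed, and it is good by (11). Also $\partial R^W=W\cap\partial R$. Applying (8) to the surviving set $S\setminus\partial R^W$ yields $\beta(W\cap\partial R)\ge|W\setminus R|$. Summing over wings gives
$$\beta(\partial R)\ge|S\setminus R|.\tag{12}$$

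For $t\ge0$, the set $R(t)=\{u:\delta(u)\le t\}$ is closed, and
$$\partial R(t)=\{u:\delta(u)-\bar x_u\le t<\delta(u)\}.$$
Integrating (12) over $t\ge0$, we obtain
$$\sum_{u\in S}\beta_u\bar x_u\ge\sum_{u\in S}\delta(u)=\sum_{u\in S}\sigma_u\bar x_u.$$
Hence $\bar\theta\le|S|-\sum_u\sigma_u\bar x_u$. Since (7) is valid, it is tight at a relative interior point of the facet, and therefore on the whole facet. Both (7) and (8) have coefficient one on $\theta$, so they coincide. □

### A.7. Proof of Corollary 2

Induced paths in a block graph are shortest paths, so $G[S]$ has no induced path with $s+1$ edges.

We first find a central clique. Choose $v\in S$ to minimize the largest component size of $G[S\setminus\{v\}]$. Let $A$ be a largest component, and let $K$ be the block that contains $v$ and meets $A$. Each wing $W_u$ contains exactly one $u\in K$, and $S\setminus W_u$ is a component of $G[S\setminus\{u\}]$.

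For $u=v$ this component is $A$, so the centrality condition holds. For $u\ne v$ we have $W_u\subseteq A$. A violation at $W_u$ would make the largest component of $G[S\setminus\{u\}]$ a proper subset of $A$, contrary to the choice of $v$. Thus $K$ is central.

Each $w\in S\setminus K$ has a unique neighbor $g(w)$ closer to $K$ in $G[S]$. Every path in $G[S]$ from $N[w]\cap S$ to $K$ contains $g(w)$. Ancestors precede descendants in a search ordering, so $p(w)=g(w)$. The search forest rooted at $K$ is therefore unique.

The non-descendants of $u$ form the component of $G[S\setminus\{u\}]$ containing $K\setminus\{u\}$. By centrality this is a largest component, so $\sigma_u=|S|-f(S\setminus\{u\})$. Theorem 4 gives the first claim. Applied to $G[S]$, it also gives Lemma 1(i) for (9).

If $\ell\notin S$ and $N(\ell)\cap S\subseteq\{u\}$ for some $u\in S$, then $\ell$ is isolated in $(S\setminus\{u\})\cup\{\ell\}$. This set is tight because $|S|\ge2$, which gives Lemma 1(ii).

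Finally, suppose the girth is at least $2s+2$. A graph of diameter at most $s$ that contains a cycle has girth at most $2s+1$, so nonempty $s$-clubs induce trees. An outside vertex with two neighbors in an $s$-club would close a cycle of length at most $s+2\le2s+1$. □

### A.8. Proof of Theorem 5

Put $r=\lfloor s/2\rfloor$.

(a) We claim that every nonempty $s$-club $S$ is spanned by a hereditary forest of height at most $r$. In the girth case $G[S]$ is a tree, and we take its center vertex or central edge as the root set.

In the chordal case we have $s=2r+1$, and we use a known domination property (Dragan and Brandstädt 1996), whose short proof we recall. The balls of radius $r$ in $G[S]$ pairwise intersect or are joined by an edge. In a clique tree of $G[S]$, the cliques meeting a given ball form a subtree, and these subtrees pairwise intersect. By the Helly property, one clique meets every ball. Breadth-first search from it proves the claim.

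For binary $x$, the forest of a maximum surviving club enforces $\theta\ge f(V\setminus T^x)$. So the formulation is exact.

Given an LP solution $(\theta,x)$, delete $T=\{v:x_v\ge1/(r+2)\}$. Then $|T|\le(r+2)x(V)$. If $T\neq V$, the forest of a maximum surviving club $S$ gives
$$\theta\ge\sum_{u\in S}(1-x(P_u))\ge|S|\Big(1-\frac{r+1}{r+2}\Big)=\frac{|S|}{r+2}.$$
In either case, $z_{s,\alpha}(G)\le(r+2)(\theta+\alpha x(V))$.

(b) For every $d\ge8$ there is a $d$-regular graph of girth at least $2s+2$ (Erdős and Sachs 1963). Let it have $n$ vertices, and set $\alpha=d^r/n$.

Deleting at least $n/4$ vertices costs at least $d^r/4$. Deleting fewer leaves at least $nd/4$ edges, and hence an induced subgraph of minimum degree at least $d/4$. A ball of radius $r$ in that subgraph is an $s$-club, and by the girth condition it has at least $(d/4-1)^r$ vertices. Thus $z_{s,\alpha}(G)\ge(d/4-1)^r$.

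Now set every $x_v$ to $\varepsilon=d^{(1-r)/2}$, and set $\theta=2d/\varepsilon$. The clique, star, and edge-star inequalities have right-hand sides at most $2d$. So does (3) when $D=S\setminus H$ is empty, since $S$ is then a clique.

If $D\ne\emptyset$, then $D$ dominates $S$, so $|S|\le(d+1)|D|$. The right-hand side of (3) is then at most
$$|S|(1-\varepsilon|D|)\le\frac{d+1}{4\varepsilon}.$$
The point is therefore feasible, with objective value $3d^{(r+1)/2}$. The gap is $\Omega(d^{(r-1)/2})$, which is unbounded because $r\ge2$. □
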